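# On the Tail Behaviour of Multiple Integrals with Respect to Strongly Rayleigh Point Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\eta$ be a strongly Rayleigh point process with $n$ points on average. Examples are an independent sample, a Poisson process and a determinantal process with Hermitian kernel. We prove that the $s$-fold integral of a measurable function $|f|\le1$ with respect to $\eta-E\eta$ exceeds $xn^{s/2}$ with probability at most $e^{4s}\exp(-\alpha x^{2/s})$ for $x\le n^{s/2}$, where $\alpha>0$ is an absolute constant. A supremum over the upper limit of the first integration may be included. Without the supremum we also prove a Bernstein type refinement. The main tool is an analogue of Hadamard's determinant inequality, which bounds mixed central moments by covariances. A related tail estimate is obtained for binary random vectors whose generating polynomial has no zeros near $(1,\dots,1)$.

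## Introduction

A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. A random vector $(X_1,\dots,X_N)\in\{0,1\}^N$ is *strongly Rayleigh* if $E\prod z_i^{X_i}$ is stable [7]. We call a finite point process $\eta$ on a standard Borel space $\mathcal X$ strongly Rayleigh if, for every finite measurable partition $A_1,\dots,A_m$, the vector $(\eta(A_1),\dots,\eta(A_m))$ is a limit in distribution of vectors with stable generating polynomials.

The class contains:

- samples of independent, not necessarily identically distributed, points;
- finite Poisson processes;
- determinantal processes with a Hermitian trace class kernel, such as the eigenvalues of the Gaussian unitary ensemble and the uniform spanning tree of a finite graph;
- independent Bernoulli variables conditioned on their sum;
- the symmetric exclusion process on a finite graph, at any time, started from any fixed configuration.

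For the discrete examples see [7]. In the determinantal case the generating function of the counts is $\det(\mathrm{Id}-K+\sum z_jK^{1/2}1_{A_j}K^{1/2})$. It is stable when $K$ has finite rank, and the general case follows by approximation.

Write $\lambda=E\eta$, $n=\lambda(\mathcal X)>0$, $\mu=\eta-\lambda$ and
$$I(f)=\int\dots\int f(x_1,\dots,x_s)\,\mu(dx_1)\dots\mu(dx_s).$$
For a measurable $T:\mathcal X\to\mathbb R$ let $f_t=f\cdot1\{T(x_1)\le t\}$. Throughout, $\alpha$ and $C$ are positive absolute constants, which may change from line to line. In particular they do not depend on $s$.

**Theorem 1.** *Let $\eta$ be strongly Rayleigh and let $f$ be measurable with $|f|\le1$. Then*
$$P\Big(\sup_t|I(f_t)|>xn^{s/2}\Big)\le e^{4s}\exp(-\alpha x^{2/s})\tag{1.1}$$
*for $0<x\le n^{s/2}$. If the number of points is not random, then (1.1) holds for all $x>0$.*

For the second result define a measure $\Gamma$ on $\mathcal X^2$ by
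$$\Gamma(A\times B)=2\lambda(A\cap B)-\operatorname{Cov}(\eta(A),\eta(B)).$$
We shall see that $\Gamma\ge0$ and that its marginals are at most $2\lambda$. A *pairing* of a finite set is a possibly empty family of disjoint two-element subsets. For a pairing $\pi$ of $\{1,\dots,s\}$, let $\nu_\pi$ be the product measure with a factor $\Gamma/n$ for each pair and a factor $\lambda/n$ for each remaining coordinate. Put
$$\sigma(f)^2=\max_\pi\int f^2\,d\nu_\pi.\tag{1.2}$$

**Theorem 2.** *Let $\eta$ be strongly Rayleigh, $|f|\le1$ and $\sigma(f)\le\sigma\le1$. Then*
$$P\big(|I(f)|>xn^{s/2}\big)\le e^{4s}\exp\big(-\alpha(x/\sigma)^{2/s}\big)$$
*for $0<x\le\sigma^{s+1}n^{s/2}$.*

If the number of sites replaces the number of points, a much smaller zero-free region suffices, and positive correlations are allowed.

**Theorem 3.** *Let $(X_1,\dots,X_N)$ be a random vector in $\{0,1\}^N$, put $Y_i=X_i-EX_i$, and let $0<\delta\le1$. Assume that*
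$$E\prod_{i=1}^N(1+z_i)^{X_i}\ne0\quad\text{for all complex } z \text{ with }\max_i|z_i|<\delta.\tag{1.3}$$
*Then for $|f|\le1$ and all $x>0$*
$$P\Big(\Big|\sum_{i_1,\dots,i_s}f(i_1,\dots,i_s)Y_{i_1}\cdots Y_{i_s}\Big|>xN^{s/2}\Big)\le e^{4s}\exp(-\alpha\delta^2x^{2/s}).$$

Major [15] proved an inequality of the form (1.1), with constants depending on $s$, for the uniform empirical process and the Poisson process. He needed it to show that the higher order terms in the expansion of a nonparametric estimator are negligible. His proof rests on the non-negativity of the mixed central moments of a Poisson process, which allows $f$ to be replaced by a majorant. He pointed out that this comparison already fails for the empirical process, and he treated that case by Poisson approximation. Theorem 1 contains both of his theorems.

For an i.i.d. sample with non-atomic law $P$ and a kernel vanishing on the diagonals, $\sigma(f)$ is the norm of $f$ in $L_2(P^s)$. Theorem 2 is then the Bernstein type inequality of [16], whose version for canonical $U$-statistics is due to Arcones and Giné [6].

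For strongly Rayleigh measures, Pemantle and Peres [17] proved concentration of Lipschitz functionals; see also [2, 13]. For a process with exactly $n$ points the Lipschitz constant of $I(f)$ can have order $n^{s-1}$. Their inequality therefore gives deviations of order $n^{s-1/2}$, against $n^{s/2}$ in (1.1). Inequalities for polynomials and $U$-statistics are known for some special dependent examples, such as Bernoulli variables conditioned on their sum [2] and sampling without replacement [3]. We know of no earlier estimate like (1.1) with $s\ge2$ for all strongly Rayleigh processes, or even for all Hermitian determinantal ones.

Bounds like that of Theorem 3 were obtained for Ising models under high temperature conditions in [1, 10, 11]. By the Lee–Yang theorem [14], (1.3) holds with $\delta=\min(1,2H)$ for the indicators of the minus spins in any ferromagnetic Ising model whose external fields are all at least $H>0$. (The inverse temperature is absorbed in the fields and couplings.) So Theorem 3 applies to these models on every finite graph, however strong the couplings are.

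The examples in [15] show that the exponent $2/s$ cannot be improved, and that some restriction on $x$ is needed in the Poisson case. Here are two further examples.

First, Theorem 1 does not follow from concentration of Lipschitz functionals. Let $g_0,\dots,g_n$ be independent standard normal vectors in $\mathbb R^d$, and let $\eta$ consist of the points $g_i+n^{-1/2}g_0$, $1\le i\le n$. Consider a functional that changes by at most 1 when a point is moved. Given $g_0$, it satisfies the bounded difference inequality, and its conditional mean is a $\sqrt n$-Lipschitz function of $g_0$. Hence it is sub-Gaussian on the scale $\sqrt n$, uniformly in $d$. But for $f(x,y)=\operatorname{sign}\langle x,y\rangle$ we have $\int f(x,y)\lambda(dy)=0$, and $P(I(f)=n^2)\to1$ as $d\to\infty$.

Second, the non-empty pairings cannot be omitted from (1.2). Take $n$ disjoint pairs of sites, and choose one site from each pair, uniformly and independently. Let $f(x,y)=1$ if $x$ and $y$ are the two sites of a pair, and $f=0$ otherwise. Then $I(f)=-n/2$, although $\int f^2\,d(\lambda/n)^2=1/(2n)$.

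What we actually prove are the following moment inequalities.

**Theorem 1′.** *Under the conditions of Theorem 1, if $q\ge4$ is even and $2qs<n$, then*
$$\Big\|\sup_t|I(f_t)|\Big\|_q\le(Cqsn)^{s/2}.$$

**Theorem 2′.** *If $\eta$ is strongly Rayleigh, $|f|\le1$, $q\ge2$ is even and $qs<n$, then*
$$\|I(f)\|_q\le(Cqsn)^{s/2}\max\big\{\sigma(f),\sqrt{qs/n}\big\}.$$

**Theorem 3′.** *Under the conditions of Theorem 3, for every $k\ge1$*
$$\sum_{i_1,\dots,i_k}|EY_{i_1}\cdots Y_{i_k}|\le(8e/\delta)^k(kN)^{k/2}.$$

To pass to tails, suppose that $A\ge1$ and $\|Z\|_q\le(Aqs)^{s/2}$ for all even $q\ge4$ with $qs\le L$. Put $c=1/(e^2A)$, let $0<cy\le L$, and take the largest even $q$ with $qs\le cy$. If $q\ge4$, Markov's inequality gives $P(|Z|>y^{s/2})\le e^{-qs}\le e^{2s-cy}$. Otherwise $cy<4s$. In both cases
$$P(|Z|>y^{s/2})\le e^{4s-cy}.$$
Theorems 1, 2 and 3 follow with $L=n/3$, $L=n\sigma^2/3$ and $L=\infty$ respectively; in the last case Theorem 3′ is used with $k=qs$. If $\eta(\mathcal X)=n$ almost surely, then $|I(f_t)|\le(2n)^s$. Only $x^{2/s}\le4n$ then matters in (1.1), and this range is covered after dividing $\alpha$ by 4.

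Section 2 contains the two lemmas that take the place of independence. Theorems 2′, 1′ and 3′ are proved in Sects. 3, 4 and 5.

*Remark 1.* All integrals are pathwise Lebesgue integrals, with the diagonals included. The process $\eta$ may have multiple points and $\lambda$ may have atoms.

## 2. Some Estimates

In this section $(X_1,\dots,X_N)\in\{0,1\}^N$ is strongly Rayleigh, $Y_i=X_i-EX_i$ and $c_{ij}=EY_iY_j$. Fix positive numbers $\lambda_i\ge c_{ii}$, and regard them as a measure $\lambda$ on $[N]=\{1,\dots,N\}$. Put
$$\gamma(i,j)=\frac{|c_{ij}|}{\lambda_i\lambda_j}\quad(i\ne j),\qquad\gamma(i,i)=0.$$

**Lemma 1.**

*a) $c_{ij}\le0$ for $i\ne j$, and $\sum_{j\ne i}|c_{ij}|\le c_{ii}$. Consequently $\int\gamma(x,y)\lambda(dy)\le1$.*

*b) For every $A\subset[N]$*
$$\Big|E\prod_{i\in A}Y_i\Big|\le\prod_{i\in A}\lambda_i\Big(\sum_{j\in A}\gamma(i,j)\Big)^{1/2}.\tag{2.1}$$

Let $\gamma_1=\gamma$ and $\gamma_{j+1}(x,y)=\int\gamma_j(x,z)\gamma(z,y)\lambda(dz)$, and define
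$$\gamma^*=\sum_{j\ge1}2^{-j}\gamma_j,\qquad\kappa(x,y)=\sqrt{\gamma(x,y)\gamma^*(x,y)}.$$
These kernels are symmetric. Part a) and the Schwarz inequality give
$$\int\gamma^*(x,y)\lambda(dy)\le1,\qquad\int\kappa(x,y)\lambda(dy)\le1.\tag{2.2}$$

**Lemma 2.** *For every function $F\ge0$ on $[N]^m$*
$$\begin{aligned}&\sum_{x_1,\dots,x_m\ \mathrm{distinct}}F(x)\,|EY_{x_1}\cdots Y_{x_m}|\\&\qquad\le2^m\sum_Mm^{|U|/2}\int\Big(\int F^2\prod_{u\in U}\lambda(dx_u)\Big)^{1/2}\prod_{\{a,b\}\in M}\kappa(x_a,x_b)\,\lambda(dx_a)\lambda(dx_b).\end{aligned}\tag{2.3}$$
*Here $M$ runs over the pairings of $[m]$, and $U=U(M)$ is the set of unpaired indices.*

*Remark 2.* Part a) of Lemma 1 is well known. With $\lambda_i=1$, part b) reads
$$\Big(E\prod_{i\in A}Y_i\Big)^2\le\prod_{i\in A}\ \sum_{j\in A\setminus\{i\}}|c_{ij}|.$$
For a determinantal process with Hermitian kernel $K$, the expectation on the left is the determinant of $(K_{ij})_{i,j\in A}$ with its diagonal replaced by zeros, and $|c_{ij}|=|K_{ij}|^2$. In that case this is Hadamard's inequality. In general there is no matrix, and we use the polynomial $E\prod(y_i-X_i)$ instead. Alishahi and Barzegar [5] used this polynomial as a substitute for the kernel in a paving problem.

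*Proof of Lemma 1.* Let $|A|=k\ge2$, the other cases of b) being trivial. Setting the variables outside $A$ equal to 1 preserves stability, by Hurwitz's theorem. The map $y\mapsto1-1/y$ preserves the upper half-plane, so
$$E\prod_{i\in A}(y_i-X_i)=\prod_{i\in A}y_i\cdot E\prod_{i\in A}(1-1/y_i)^{X_i}$$
is stable. Substitute $y_i=EX_i+a_it$ with arbitrary $a_i>0$. We find that the real monic polynomial
$$E\prod_{i\in A}\Big(t-\frac{Y_i}{a_i}\Big)$$
has no zeros in the upper half-plane. Hence its zeros $t_1,\dots,t_k$ are real. The coefficient of $t^{k-1}$ vanishes, and that of $t^{k-2}$ is $\sum_{i<j}c_{ij}/(a_ia_j)$. Therefore
$$\sum_{l=1}^kt_l^2=-\sum_{i,j\in A,\ i\ne j}\frac{c_{ij}}{a_ia_j}.$$
The case $k=2$ shows that $c_{ij}\le0$. Comparing the geometric and arithmetic means of the $t_l^2$, we get
$$\Big(E\prod_{i\in A}\frac{Y_i}{a_i}\Big)^2=\prod_{l=1}^kt_l^2\le\Big(\frac1k\sum_{i,j\in A,\ i\ne j}\frac{|c_{ij}|}{a_ia_j}\Big)^k.\tag{2.4}$$
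Choose $a_i=\lambda_ib_i$, where $b_i=(\varepsilon+\sum_{j\in A}\gamma(i,j))^{1/2}$ and $\varepsilon>0$. The sum in (2.4) becomes
$$\sum_{i,j\in A}\frac{\gamma(i,j)}{b_ib_j}\le\frac12\sum_{i,j\in A}\gamma(i,j)\Big(\frac1{b_i^2}+\frac1{b_j^2}\Big)\le k.$$
Letting $\varepsilon\to0$ proves b).

To complete a), we may assume that $X_i$ is not constant. Put $S=\sum_{j\ne i}X_j$ and
$$R(t)=\frac{Et^S(1-X_i)}{Et^SX_i}.$$
Since $Ez^{X_i}t^S$ is stable, $\operatorname{Im}R\ge0$ in the upper half-plane. A real rational function with this property has the form
$$R(t)=\beta t+\beta'-\sum_l\frac{\beta_l}{t-\tau_l}$$
with $\beta\ge0$, $\beta_l>0$ and real $\beta'$, $\tau_l$. Here $\tau_l\le0$, because the denominator of $R$ is positive on $(0,\infty)$. Thus $R$ is concave and positive on $(0,\infty)$, which implies $R'(1)\le R(1)$. Hence
$$\sum_{j\ne i}|c_{ij}|=c_{ii}\big[E(S\mid X_i=0)-E(S\mid X_i=1)\big]=c_{ii}\frac{R'(1)}{R(1)}\le c_{ii}.\qquad\square$$

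*Proof of Lemma 2.* By (2.1), the left side of (2.3) is at most $\int F\sqrt D\,d\lambda^m$, where
$$D(x)=\prod_{a=1}^m\sum_{b\ne a}\gamma(x_a,x_b)=\sum_\varphi\prod_{a=1}^m\gamma(x_a,x_{\varphi(a)}).$$
The last sum runs over the maps $\varphi:[m]\to[m]$ without fixed points. The graph of such a map consists of disjoint cycles with trees attached. From each cycle select the pair $\{a,\varphi(a)\}$, where $a$ is the least element of the cycle. These pairs form a pairing $M(\varphi)$.

Let $D_M$ be the part of the sum with $M(\varphi)=M$. Then $\sqrt D\le\sum_M\sqrt{D_M}$. By the Schwarz inequality in the variables $x_u$, $u\in U$, it suffices to show that
$$\int D_M\prod_{u\in U}\lambda(dx_u)\le4^mm^{|U|}\prod_{\{a,b\}\in M}\kappa(x_a,x_b)^2.\tag{2.5}$$

Fix $\varphi$ with $M(\varphi)=M$. All indices outside the cycles belong to $U$. Integrate out their variables one at a time, starting from the leaves. By part a) of Lemma 1 each step contributes a factor at most 1. After integration over its unpaired variables, a cycle of length $l$ with selected pair $\{a,b\}$ contributes
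$$\gamma(x_a,x_b)\gamma_{l-1}(x_b,x_a)\le2^l\kappa(x_a,x_b)^2.$$
So $\varphi$ contributes at most $2^m\prod\kappa(x_a,x_b)^2$ to the left side of (2.5).

It remains to count the maps with $M(\varphi)=M$. For each $u\in U$ record $\varphi(u)$ and whether $u$ lies on a cycle. These data determine $\varphi$. Indeed, if $\{a,b\}\in M$ and $a<b$, then $\varphi(a)=b$, and the rest of this cycle lies in $U$. Walk backwards from $a$ through cyclic elements of $U$ as long as possible; the index at which the walk stops is $\varphi(b)$. Hence there are at most $(2m)^{|U|}$ such maps, and (2.5) follows. $\square$

## 3. The Proof of Theorem 2′

We begin with a finite set of sites, and keep the notation of Sect. 2. Let $n=\sum\lambda_i$ and $\Gamma_{ij}=2\lambda_i1\{i=j\}-c_{ij}$, and define $\sigma(f)$ by (1.2). Lemma 1 shows that
$$\Gamma_{ii}\ge\lambda_i,\qquad\Gamma_{ij}=\gamma(i,j)\lambda_i\lambda_j\quad(i\ne j),\qquad\sum_j\Gamma_{ij}\le2\lambda_i.\tag{3.1}$$

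**Proposition 3.** *Let $Q=\sum f(i_1,\dots,i_s)Y_{i_1}\cdots Y_{i_s}$ with $|f|\le1$. If $q\ge2$ is even and $k=qs\le n$, then*
$$EQ^q\le(32e)^k(kn)^{k/2}\max\big\{\sigma(f),\sqrt{k/n}\big\}^q.$$

*Proof of Proposition 3.* Let $F$ be the function on $[N]^k$ given by the product of $q$ copies of $|f|$ in disjoint groups of $s$ arguments. We call the $k$ argument positions *slots*. Then
$$EQ^q\le\sum_{i\in[N]^k}F(i)\,|EY_{i_1}\cdots Y_{i_k}|.\tag{3.2}$$

*Expansion into diagrams.* Since $Y_x$ takes only the values $1-p$ and $-p$, where $p=EX_x$, we have
$$Y_x^j=EY_x^j+\big((1-p)^j-(-p)^j\big)Y_x.$$
The coefficient of $Y_x$ has modulus at most 1. The constant term vanishes for $j=1$, and its modulus is at most $\lambda_x$ for $j\ge2$.

Classify the terms of (3.2) by the partition of the slots into blocks of equal indices, and let $x_B$ be the index of the block $B$. Apply the last identity to each block and multiply out. A block for which the constant term is chosen will be called *closed*. It has at least two slots, and it contributes a factor at most $\lambda_{x_B}$. Apply Lemma 2 to the sum over the indices of the other blocks. This joins some of them in pairs, and we call the rest *free*.

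A *diagram* consists of the partition, the set of closed blocks and the pairing. A *bound cluster* is either a closed block or the union of two paired blocks. Write
$$\bar\lambda=\lambda/n,\qquad\bar\kappa(dx,dy)=\kappa(x,y)\lambda(dx)\lambda(dy)/n.$$
A diagram with $b$ bound clusters and $l$ free blocks contributes at most
$$2^kk^{l/2}n^{b+l/2}J\tag{3.3}$$
to (3.2), where
$$J=\int\Big(\int F^2\prod_{B\ \mathrm{free}}\bar\lambda(dx_B)\Big)^{1/2}\prod_{B\ \mathrm{closed}}\bar\lambda(dx_B)\prod_{\{B,B'\}\ \mathrm{paired}}\bar\kappa(dx_B,dx_{B'}).$$

*The estimate of one diagram.* Put $u=k-2b-l\ge0$. We claim that
$$J\le\min\{\sigma(f),1\}^{(q-u)_+}.\tag{3.4}$$
By (2.2) all the measures in $J$ have mass at most 1, so $J\le1$.

Mark two slots in each closed block and one slot in every other block. Exactly $u$ slots are unmarked. Replace by 1 each copy of $|f|$ that contains an unmarked slot. At least $q-u$ copies remain. The variable of a free block now occurs in at most one slot. Hence the square root in $J$ factorizes, and each remaining copy is replaced by its $L_2$ norm in its own free variables.

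Each bound cluster has two marked slots. The corresponding pair of variables is integrated against a measure $\theta$, which is either $\bar\kappa$ or $\bar\lambda$ placed on the diagonal. In both cases the marginals of $\theta$ are at most $\bar\lambda$, and for $g\ge0$
$$\int g\,d\theta\le\Big(\frac1n\int g^2\,d\Gamma\Big)^{1/2}.\tag{3.5}$$
For the diagonal measure this follows from $\Gamma_{ii}\ge\lambda_i$. For $\bar\kappa$ it follows from the Schwarz inequality applied to $g\sqrt\gamma\cdot\sqrt{\gamma^*}$, together with (2.2) and (3.1).

Use (3.5) for every cluster whose two marked slots lie in the same remaining copy of $|f|$. Each remaining copy then becomes a function $g_a$ of its other variables. By (1.2), the $L_2$ norm of $g_a$ with respect to the corresponding power of $\bar\lambda$ is at most $\sigma(f)$.

Each cluster still to be integrated occurs in at most two of the functions $g_a$, and in each of them through one coordinate only. Integrate over these clusters one at a time. The Schwarz inequality and the bound on the marginals of $\theta$ replace each function involved by its $L_2(\bar\lambda)$ norm in that coordinate. At the end we have a factor at most $\sigma(f)$ for each remaining copy. This proves (3.4).

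*Summation.* The number of partitions of the slots into $c=b+l$ sets is at most $c^k/c!\le e^kk^{k-c}$. Given the partition into bound clusters and free blocks, the diagram is determined by giving each slot one of four labels: free, closed, first block of a pair, second block of a pair. Since $b+l/2=(k-u)/2$, (3.3) and (3.4) bound the total contribution of the diagrams with given $b$ and $l$ by
$$(8e)^k(kn)^{k/2}\Big(\frac kn\Big)^{u/2}\min\{\sigma(f),1\}^{(q-u)_+}.$$
As $k\le n$, the product of the last two factors is at most $\max\{\sigma(f),\sqrt{k/n}\}^q$. There are at most $(k+1)^2\le4^k$ choices of $(b,l)$. $\square$

*Remark 3.* After deleting the constant coordinates one may take $\lambda_i=\operatorname{Var}X_i$. Then $n$ is the sum of the variances and $\Gamma_{ij}=|c_{ij}|$.

Now let $\eta$ be a general strongly Rayleigh process, and fix a finite measurable partition of $\mathcal X$. The vector of counts is a limit in distribution of vectors with stable generating polynomials.

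Suppose that such a polynomial has degree at most $d$ in each variable. Replace each power $z_j^l$ by the $l$-th elementary symmetric polynomial in $d$ new variables $z_{j1},\dots,z_{jd}$, divided by $\binom dl$. The result is again stable, by the Grace–Walsh–Szegő theorem (see [7]). Thus each approximating vector is the vector of block sums of a strongly Rayleigh binary vector. We apply Proposition 3 to the latter with $\lambda_i=EX_i$, omitting the sites where this is zero.

The total count of an approximating vector has a generating polynomial with only real zeros, so it is distributed as a sum of independent Bernoulli variables. Its variance is therefore at most its mean. Tightness now implies that the means are bounded, and hence so are the exponential moments. Consequently all mixed moments of the counts converge.

This has two consequences. First, by (3.1), the measure $\Gamma$ of $\eta$ is non-negative on rectangles, hence non-negative, and its marginals are at most $2\lambda$. Second, Theorem 2′ holds for functions that are constant on products of cells of the partition. Indeed, for such functions $EI(f)^q$ and $\sigma(f)$ depend continuously on the moments of the counts.

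Finally, approximate an arbitrary measurable $|f|\le1$ by step functions $|f_m|\le1$ of this kind in $L_2$ of the finite measure
$$\sum_\pi\nu_\pi+E(\eta+\lambda)^{\otimes s}.$$
Then $\sigma(f_m)\to\sigma(f)$ and $E|I(f_m)-I(f)|\to0$. Fatou's lemma completes the proof of Theorem 2′. $\square$

## 4. The Proof of Theorem 1′

As in [15], we halve intervals down to a critical length, and below that length we give up the cancellation in the first variable.

To deal with atoms, put $H(t)=\lambda(T\le t)/n$. For $0\le u\le1$ let $w_u(x)$ be the Lebesgue measure of the set
$$\{v\in[0,1]:(1-v)H(T(x)-)+vH(T(x))\le u\}.$$
Then $0\le w_u\le1$, $w_u$ increases with $u$, and $\int w_u\,d\lambda=nu$. The function $w_{H(t)}$ dominates $1\{T\le t\}$ and has the same integral, so the two agree $\lambda$-almost everywhere.

Put $Z(u)=I(w_u(x_1)f)$. A fixed $\lambda$-null set almost surely contains no point of $\eta$, and $I(f_t)$ is right continuous in $t$. Hence, almost surely,
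$$Z(0)=0,\qquad\sup_t|I(f_t)|\le\sup_{0\le u\le1}|Z(u)|.$$

We shall use the following consequence of the bound on the marginals of $\Gamma$. If $g$ has $m$ variables and $|g|\le w(x_1)\le1$, then
$$\sigma(g)^2\le\frac{2^{m/2}}n\int w\,d\lambda.\tag{4.1}$$

Let $k=qs$, and choose the integer $j_0$ with $k/n\le2^{-j_0}<2k/n$. For $0\le j\le j_0$, Theorem 2′ and (4.1) give
$$\Big\|\max_{0\le l<2^j}\big|Z((l+1)2^{-j})-Z(l2^{-j})\big|\Big\|_q\le2^{j/q}2^{-j/2}(Ckn)^{s/2}.$$
Each $Z(l2^{-j_0})$ is a sum of such increments, at most one for each $j$. Since $q\ge4$, summation over $j$ yields
$$\Big\|\max_l|Z(l2^{-j_0})|\Big\|_q\le(Ckn)^{s/2}.\tag{4.2}$$

Consider a dyadic interval $[u,u']$ of length $2^{-j_0}$, and put $w=w_{u'}-w_u$, so that $\int w\,d\lambda\le2k$. Let $Q_x$ be the $(s-1)$-fold integral of $f(x,\cdot)$ with respect to $\mu$; for $s=1$ let $Q_x=f(x)$. The oscillation $R$ of $Z$ on $[u,u']$ satisfies
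$$R\le\int w(x)|Q_x|\,(\eta+\lambda)(dx)\le\sqrt{V_1V_2},$$
where, since $\eta+\lambda=\mu+2\lambda$,
$$V_1=\int w\,d\mu+2\int w\,d\lambda,\qquad V_2=\int w(x)Q_x^2\,\mu(dx)+2\int w(x)Q_x^2\,\lambda(dx).$$

Theorem 2′ and (4.1) give $\|V_1\|_q\le Ck$. The first term of $V_2$ is a $(2s-1)$-fold integral whose kernel is bounded by $w(x_1)$. As $2k<n$, its $L_q$ norm is at most
$$C^s(kn)^{s-1/2}\sqrt{k/n}=C^sk(kn)^{s-1}.$$
The $L_q$ norm of the second term is at most $4k\sup_x\|Q_x\|_{2q}^2\le C^sk(kn)^{s-1}$. Therefore
$$\|R\|_q\le\big(\|V_1\|_q\|V_2\|_q\big)^{1/2}\le(Ckn)^{s/2}\sqrt{k/n}.$$
There are at most $n/k$ such intervals, so taking the maximum over them costs a factor at most $(n/k)^{1/q}\le\sqrt{n/k}$. Together with (4.2), this proves Theorem 1′. $\square$

## 5. The Proof of Theorem 3′

Lemma 1 is not available under (1.3), so we estimate the Taylor coefficients of the moment generating function directly. For a power series $F=\sum_\beta F_\beta z^\beta$ write
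$$[F]_r=\sum_\beta|F_\beta|r^{|\beta|}.$$

**Lemma 4.** *If $F$ is analytic near the closed polydisc of radius $\rho$ in $\mathbb C^N$ and $0<r<\rho$, then*
$$[F]_r\le(1-r^2/\rho^2)^{-N}\int_{\mathbb T^N}|F(\rho\omega)|\,d\omega,$$
*where $d\omega$ is the uniform probability measure on the torus.*

*Remark 4.* Iterating a one-variable $H^1$ inequality in this way is a known device in the study of coefficients on the polydisc; see Helson [12] and also [9]. Deriving covariance bounds such as (5.1) below from the absence of zeros is an idea of [4, 8].

*Proof of Lemma 4.* We may assume that $\rho=1$. If $N=1$, the Riesz factorization gives $F=F_1F_2$ with $\|F_1\|_{H^2}^2=\|F_2\|_{H^2}^2=\|F\|_{H^1}$. We have $[F]_r\le[F_1]_r[F_2]_r$, and the Schwarz inequality gives $[F_i]_r\le(1-r^2)^{-1/2}\|F_i\|_{H^2}$. This settles the case $N=1$.

In general, expand $F$ in $z_2,\dots,z_N$ and apply this case to each coefficient as a function of $z_1$. Then sum, and use induction on $N$ under the integral sign. $\square$

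Let $G$ be the polynomial in (1.3), and put
$$h(z)=E\exp\Big(\sum z_iY_i\Big)=G(e^{z_1}-1,\dots,e^{z_N}-1)\exp\Big(-\sum z_iEX_i\Big).$$
If $|z_i|<\delta/2$, then $|e^{z_i}-1|<2\delta/3$. So $\phi=\log h$ is analytic in the polydisc of radius $\delta/2$, and it vanishes at the origin together with its gradient.

The polynomial $G$ is affine in each variable. By (1.3), at the points just considered the zero in any one variable, if there is one, is at distance at least $\delta/3$. Thus $|\partial_iG/G|\le3/\delta$ there, and
$$|\partial_i\phi|\le3e^{1/2}/\delta+1\le6/\delta.$$

Let $\rho=\delta/4$ and $\max|z_i|\le\rho$. Apply Cauchy's estimate to $t\mapsto\partial_i\phi(z+t\omega)$ on the disc $|t|<\delta/4$, choosing $\omega\in\mathbb T^N$ so that all the numbers $\omega_j\partial_j\partial_i\phi(z)$ are non-negative. This gives
$$\sum_j|\partial_i\partial_j\phi(z)|\le24/\delta^2.\tag{5.1}$$
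By Taylor's formula,
$$\phi(z)=\sum_{i,j}z_iz_j\psi_{ij}(z),\qquad\psi_{ij}(z)=\int_0^1(1-t)\,(\partial_i\partial_j\phi)(tz)\,dt,$$
and $\sum_{i,j}|\psi_{ij}|\le12N/\delta^2$ on the closed polydisc of radius $\rho$.

Now expand $h=e^\phi$ and apply Lemma 4 to each product of the functions $\psi_{ij}$ as a whole. In this way the constant of the lemma appears only once. For $r\le\delta/8$ we obtain
$$\begin{aligned}[h]_r&\le\sum_{m\ge0}\frac{r^{2m}}{m!}\sum_{i_1,j_1,\dots,i_m,j_m}[\psi_{i_1j_1}\cdots\psi_{i_mj_m}]_r\\&\le\Big(1-\frac{r^2}{\rho^2}\Big)^{-N}\int_{\mathbb T^N}\exp\Big(r^2\sum_{i,j}|\psi_{ij}(\rho\omega)|\Big)d\omega\le\exp\Big(\frac{44Nr^2}{\delta^2}\Big).\end{aligned}$$
On the other hand,
$$[h]_r=\sum_{k\ge0}\frac{r^k}{k!}\sum_{i_1,\dots,i_k}|EY_{i_1}\cdots Y_{i_k}|.$$
For $k\le N$ choose $r=\frac\delta8\sqrt{k/N}$. The inner sum is then at most
$$k!\,r^{-k}e^k\le(8e/\delta)^k(kN)^{k/2}.$$
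For $k>N$ it is at most $N^k\le(kN)^{k/2}$. This proves Theorem 3′. $\square$
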